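# A Short Proof of the Minimax Error Characterization for User-Level Private Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the release of a sample mean under user-level differential privacy, when the number of samples retained from each user is capped. Rameshwar, Tandon, Gupta, Singh, Chakraborty, and Sharma determined the minimax error of this procedure. They also showed that the optimal cap can be taken to be the sample count of some user, grows with the privacy parameter $\varepsilon$, and is extremal when $\varepsilon$ is very small or very large. We derive all of these statements from one elementary identity for averages, applied once to the clipping error and once to the noise. The proof uses no calculus or convexity. It also gives the best possible thresholds in terms of the number $L$ of users: the smallest cap is optimal for $\varepsilon<1/(L(L-1))$, and retaining every sample is optimal for $\varepsilon>1-1/L$.

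## I. Introduction

Data that look anonymous can often be traced back to the people who supplied them [1]. Differential privacy (DP) [2] limits this risk by randomizing what is published. When one person supplies many records, as a bus driver does in a traffic dataset, the guarantee should cover all of these records together, which is the purpose of user-level DP [3]. The noise must then be scaled to the heaviest contributor. A common remedy is to bound the contribution of each user, and so accept some bias in return for less noise [4].

Building on the pseudo-users of [5], Rameshwar et al. [6] studied an algorithm of this kind, called Array-Averaging, which retains at most $m$ samples per user. Their main theoretical result is a minimax characterization of its error and of the optimal $m$, stated as Lemmas V.1–V.4 and Corollary V.1 of [6]. Each lemma has its own argument. The worst-case bias is found by expanding the estimator and comparing two extremal expressions. The minimizer is located by proving piecewise concavity through a second derivative. Its dependence on $\varepsilon$ is obtained from the monotonicity of an auxiliary function. The two extreme regimes need further estimates on successive differences.

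Two later papers are closely related. The work [7] characterizes the worst-case bias for arbitrary numbers of retained samples, and also treats the variance. The work [8] optimizes the clipping of sample *values* through a linear program. Its estimators divide by the original number of samples, so it does not cover the optimization in [6], where the denominator depends on $m$. To our knowledge, [6] contains the only earlier proof of the whole characterization.

In this paper, we replace the four arguments by two uses of one identity. The identity is classical: it is the formula for nonresponse bias in surveys [9, Ch. 13], and its use for worst-case bounds on bounded data is familiar from [10]. It gives the clipping error at once, and we claim no novelty for that step. Our observation is that the sensitivity is also an average over the retained samples, so the same identity applies to the noise. The changes in bias and in noise between any two caps then have a common factor. Removing it leaves an explicit "break-even" value of $\varepsilon$, from which each property of the minimizer follows in a few lines, in a stronger form than in [6].

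Section II fixes the setting, and Section III recalls the algorithm and its error metric. Section IV contains the entire proof. Section V shows that the thresholds obtained are sharp and discusses their consequences, and Section VI concludes.

## II. Preliminaries

### A. Notation

We write $[n]:=\{1,\ldots,n\}$. The Laplace distribution $\mathrm{Lap}(\beta)$ has density $e^{-|x|/\beta}/(2\beta)$ and mean absolute value $\beta$.

### B. Problem Formulation

There are $L$ users, and user $\ell$ holds $m_\ell\geq 1$ samples $S^{(\ell)}_1,\ldots,S^{(\ell)}_{m_\ell}\in[0,U]$. The counts $m_\ell$ and the bound $U>0$ are fixed and public. A dataset $\mathcal D$ is any choice of the sample values. Let

$$
m_\star:=\min_\ell m_\ell,\qquad m^\star:=\max_\ell m_\ell,\qquad N:=\sum_\ell m_\ell .
$$

The quantity to be released is the mean $f(\mathcal D)$ of all $N$ samples.

### C. User-Level Differential Privacy

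Two datasets are *neighbours* if they differ only in the samples of one user.

**Definition II.1.** A mechanism $M$ is user-level $\varepsilon$-DP, where $\varepsilon>0$, if $\Pr[M(\mathcal D)\in Y]\le e^\varepsilon\Pr[M(\mathcal D')\in Y]$ for all neighbours $\mathcal D,\mathcal D'$ and all measurable $Y$.

**Definition II.2.** The sensitivity $\Delta_g$ of a real function $g$ is the supremum of $|g(\mathcal D)-g(\mathcal D')|$ over neighbours $\mathcal D,\mathcal D'$.

Adding $\mathrm{Lap}(\Delta_g/\varepsilon)$ noise to $g(\mathcal D)$ gives a user-level $\varepsilon$-DP mechanism [2, Prop. 1]. This fact motivates the error metric below, but our proofs do not use it.

## III. The Array-Averaging Algorithm

A *cap* is an integer $m$ with $m_\star\le m\le m^\star$. Array-Averaging retains the first $\min\{m_\ell,m\}$ samples of user $\ell$, for a total of

$$
n_m:=\sum_{\ell=1}^L\min\{m_\ell,m\}
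$$

samples. It packs them into arrays, or pseudo-users, of length $m$, averages the array means, and adds Laplace noise.

We adopt the convention of [6, Sec. V], where the arrays are taken to be full and their number to be $n_m/m$. The estimator is then the mean of the retained samples,

$$
f_m(\mathcal D):=\frac1{n_m}\sum_{\ell=1}^L\ \sum_{j\le \min\{m_\ell,m\}}S_j^{(\ell)} .
$$

The heaviest user controls $m$ of these samples, so the sensitivity is $Um/n_m$. As in [6], the total error is the clipping error plus the mean magnitude of the noise:

$$
E^{(\varepsilon)}(\mathcal D,m):=|f_m(\mathcal D)-f(\mathcal D)|+\frac{Um}{\varepsilon n_m}.
$$

The worst-case error and the minimax error are

$$
E^{(\varepsilon)}(m):=\max_{\mathcal D}E^{(\varepsilon)}(\mathcal D,m),\qquad E^{(\varepsilon)}:=\min_{m_\star\le m\le m^\star} E^{(\varepsilon)}(m).
$$

A cap attaining this minimum is called *optimal at* $\varepsilon$.

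We record two facts about $n_m$. For $m_\star\le j<m^\star$, the increment $n_{j+1}-n_j$ counts the users with $m_\ell>j$, who include the heaviest user and exclude the lightest. Averaging increments, we get, for distinct caps $a,b$,

$$
s(a,b):=\frac{n_b-n_a}{b-a}\in[1,L-1]. \tag{1}
$$

In particular, $n_m$ increases strictly with the cap, up to $n_{m^\star}=N$. Also, directly from the definition,

$$
n_a\le La,\quad\text{with equality for } a=m_\star. \tag{2}
$$

## IV. On the Minimax Error of Array-Averaging

For real numbers $T,T'$ and distinct positive numbers $n,n'$, expanding the right-hand side shows that

$$
\frac{T'}{n'}-\frac Tn=\frac{n'-n}{n'}\left(\frac{T'-T}{n'-n}-\frac Tn\right). \tag{3}
$$

In words, adding items to a collection moves its mean by the fraction of new items times the gap between their mean and the old mean. We first apply this to the samples.

**Lemma IV.1.** *For every cap $m$, we have $\max_{\mathcal D}|f_m(\mathcal D)-f(\mathcal D)|=U(1-n_m/N)$.*

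*Proof.* If $n_m=N$, both sides vanish. Otherwise, let $d$ be the mean of the dropped samples. By (3),

$$
f(\mathcal D)-f_m(\mathcal D)=\Big(1-\frac{n_m}{N}\Big)\big(d-f_m(\mathcal D)\big).
$$

Both $d$ and $f_m(\mathcal D)$ lie in $[0,U]$, so they differ by at most $U$. Equality holds when the dropped samples equal $U$ and the retained samples equal $0$. ∎

It follows that

$$
E^{(\varepsilon)}(m)=U\left(1-\frac{n_m}{N}+\frac{m}{\varepsilon n_m}\right). \tag{4}
$$

We next apply (3) to the noise term. For distinct caps $a,b$, in either order, define the *break-even value*

$$
\theta(a,b):=\frac{N}{n_b}\left(\frac1{s(a,b)}-\frac a{n_a}\right). \tag{5}
$$

**Lemma IV.2.** *We have $\theta(a,b)=\theta(b,a)$. A cap $a$ is optimal at $\varepsilon$ if and only if*

$$
\theta(a,b)\le\varepsilon\ \text{ for all caps } b<a,\qquad \theta(a,b)\ge\varepsilon\ \text{ for all caps } b>a. \tag{6}
$$

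*Proof.* By (3), $\frac b{n_b}-\frac a{n_a}=\frac{n_b-n_a}{N}\,\theta(a,b)$, which also shows that $\theta$ is symmetric. Hence (4) gives

$$
E^{(\varepsilon)}(b)-E^{(\varepsilon)}(a)=\frac{U}{\varepsilon N}\,(n_b-n_a)\big(\theta(a,b)-\varepsilon\big). \tag{7}
$$

Since $n_b-n_a$ has the sign of $b-a$, this is non-negative for every $b$ exactly when (6) holds. ∎

The full characterization now follows.

**Theorem IV.1.** *The following statements hold for all counts $m_1,\ldots,m_L$ and all $\varepsilon>0$.*

1. *For every dataset $\mathcal D$,*
$$
\min_{m_\star\le m\le m^\star} E^{(\varepsilon)}(\mathcal D,m)\ \le\ E^{(\varepsilon)}=\min_{m_\star\le m\le m^\star}U\left(1-\frac{n_m}{N}+\frac{m}{\varepsilon n_m}\right).
$$
2. *Every optimal cap belongs to $\{m_1,\ldots,m_L\}$.*
3. *If $a$ is optimal at $\varepsilon$ and $b$ is optimal at $\varepsilon'>\varepsilon$, then $a\le b$.*
4. *Let $L\ge2$. If $\varepsilon<\frac1{L(L-1)}$, the only optimal cap is $m_\star$. If $\varepsilon>1-\frac1L$, the only optimal cap is $m^\star$.*

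*Proof.* 1) The inequality holds because $E^{(\varepsilon)}(\mathcal D,m)\le E^{(\varepsilon)}(m)$ for each $m$. The equality follows from (4).

2) Suppose that an optimal cap $a$ is not a count. Then $a\pm1$ are caps, and $s(a,a-1)=s(a,a+1)$, since no user has exactly $a$ samples. By (5) and (6),

$$
\varepsilon\, n_{a+1}\le n_{a+1}\,\theta(a,a+1)=n_{a-1}\,\theta(a,a-1)\le\varepsilon\, n_{a-1},
$$

which contradicts $n_{a+1}>n_{a-1}$.

3) If $b<a$, then (6) gives $\varepsilon'\le\theta(b,a)=\theta(a,b)\le\varepsilon$, a contradiction.

4) Let $a$ be optimal. Using (6), and then substituting (1), (2), and $n_a\le n_{m^\star}=N$ into (5), we get

$$
\begin{aligned}
a>m_\star\ &\Longrightarrow\ \varepsilon\ge\theta(m_\star,a)\ge\frac1{L-1}-\frac1L=\frac1{L(L-1)},\\
a<m^\star\ &\Longrightarrow\ \varepsilon\le\theta(a,m^\star)\le 1-\frac1L .
\end{aligned}
$$

These are the contrapositives of the two claims. ∎

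Lemma IV.1 and part 1 give [6, Lemma V.1], the minimax formula, and the resulting bound for every dataset. Parts 2 and 3 give [6, Lemmas V.2 and V.3], however ties are broken. The remaining statements, [6, Lemma V.4 and Corollary V.1], are contained in the following corollary.

**Corollary IV.1.** *The only optimal cap is $m_\star$ if $\varepsilon\le\varepsilon_{\min}:=\frac{m_\star}{LN}$, and is $m^\star$ if $\varepsilon\ge\varepsilon_{\max}:=\big(\frac{N}{Lm_\star}\big)^2$.*

*Proof.* For $L=1$ there is only one cap. For $L\geq2$, the bound $N\ge Lm_\star$ gives $\varepsilon_{\min}\le1/L^2$ and $\varepsilon_{\max}\ge1$, so part 4 applies. ∎

*Remark.* Parts 2–4 and the corollary remain true if (4) is minimized over all real $m\in[m_\star,m^\star]$. Indeed, $n_m$ is affine between consecutive counts, so (1) and (2) still hold. The only change is to replace $a\pm1$ in part 2 by $a\pm h$, with $h>0$ so small that $[a-h,a+h]$ contains no count.

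*Remark.* The difference in (7) for $b=a+1$ is also computed in the proof of [6, Lemma V.4], where its bias and noise parts are bounded separately. The saving here comes from factoring the difference, and doing so for arbitrary pairs of caps. Part 3 is the standard single-crossing argument of comparative statics [11].

## V. Consequences for OPT-Array-Averaging

OPT-Array-Averaging [6, Sec. VI] runs Array-Averaging with an optimal cap. Theorem IV.1 identifies that cap without any search when $\varepsilon$ lies outside $\big[\frac1{L(L-1)},\,1-\frac1L\big]$. This interval cannot be shortened using only the number of users.

**Proposition V.1.** *For every $L\ge2$, both thresholds in part 4 of Theorem IV.1 are best possible.*

*Proof.* For the counts $(2,\ldots,2,1)$ and $(2,1,\ldots,1)$, the only caps are $1$ and $2$, with $n_1=L$ and $n_2=N$. The slope $s(1,2)$ equals $L-1$ in the first case and $1$ in the second. Thus $\theta(1,2)$ equals $\frac1{L(L-1)}$ and $1-\frac1L$, respectively. By (7), cap $1$ is strictly better for $\varepsilon<\theta(1,2)$, cap $2$ is strictly better for $\varepsilon>\theta(1,2)$, and the two tie at $\varepsilon=\theta(1,2)$. ∎

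The traffic dataset of [6] has $L=217$, $N=17166$, and $m_\star=1$. For these values, $\varepsilon_{\min}\approx2.7\times10^{-7}$ and $\varepsilon_{\max}\approx6258$, while the thresholds of Theorem IV.1 are about $2.1\times10^{-5}$ and $0.995$.

In particular, under the convention of Section III, OPT-Array-Averaging is the plain Laplace mechanism for $f$ whenever $\varepsilon\ge1$, whatever the counts. There is a direct way to see why. Form a dataset $\mathcal W$ by splitting a total of $U$ equally among the $j$-th samples of all users with $m_\ell\geq j$, for each $j\in[m^\star]$. Then $f_m(\mathcal W)=Um/n_m$, which is the sensitivity of $f_m$. The sensitivity saved by capping is therefore the clipping error on $\mathcal W$, and so cannot exceed the worst-case clipping error. This conclusion concerns worst-case datasets, and is compatible with the gains that [6] reports on real traffic data.

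## VI. Conclusion

We proved the minimax characterization of [6] by applying one identity for averages to both the clipping error and the sensitivity. The resulting break-even formula locates every optimal cap among the user counts, orders these caps as $\varepsilon$ varies, and gives sharp thresholds for the two extreme regimes. A natural next question is whether a similar comparison exists when the arrays are only partly filled, so that the retained samples carry unequal weights.
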